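# On the Efficiency Attainable by Approximate Bayesian Computation with a Mismatched Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

When there are more summary statistics than parameters, and the distance between summaries is not matched to their covariance, the posterior mean of approximate Bayesian computation carries extra noise. We ask how much of it can be removed with $N$ independent simulations. We work in the Gaussian linear experiment that arises in the large-data limit, with $d$ summaries, a fixed number of parameters and a fixed quadratic distance.

For every non-random decreasing kernel whose posterior can be sampled within the budget, the extra variance is, to first order, at least that of a ridge-weighted least squares estimator with an explicit penalty depending on $\log N$. A Gaussian kernel with a well-centred proposal attains this bound using $N^{1+o(1)}$ simulations. If the covariance has bounded condition number, none of these kernels improves asymptotically on ordinary least squares until $N$ is exponential in $d$.

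We then treat all estimators that see the data only through $N$ adaptively chosen distances. Under a bounded condition number and two non-degeneracy conditions, the local minimax variance for $d^{k-1}\ll N\ll d^k$ is the variance obtained by computing the optimal weights with $k$ conjugate gradient steps. Over all covariances with condition number at most $\kappa$, the best efficiency that can be guaranteed in this range tends to $\tanh^2[k\log\{(\kappa^{1/2}+1)/(\kappa^{1/2}-1)\}]$.

## 1. Introduction

Approximate Bayesian computation fits a model by simulating from it. Each simulated data set is reduced to $d$ summary statistics, and the parameter value that produced it is weighted by a kernel of the distance between the simulated and observed summaries. Rejection, Markov chain and sequential samplers choose the parameter values differently (Marjoram et al., 2003; Beaumont et al., 2009). In their basic forms, all of them learn about the data only through these distances.

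Li & Fearnhead (2018a) studied the resulting posterior mean when the summaries obey a central limit theorem. With a bandwidth of the order of the noise in the summaries, its limit is the efficient estimator plus a term $R$. This term vanishes if $d$ equals the parameter dimension $p$, or if the kernel is matched to the covariance of the summaries. Importance sampling with $N$ simulations then has efficiency $1-O(1/N)$. Otherwise they show that $R$ cannot reduce the variance, and that it disappears as the scaled bandwidth tends to zero, at the price of a vanishing acceptance probability.

The covariance is seldom known, so the mismatched case is the usual one. This paper asks how far their efficiency result extends to that case for a given number of simulations. We give two answers, both in the Gaussian experiment underlying their limit theorem, with $p$ fixed, the distance fixed and the simulations independent.

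The first concerns the posterior mean under any non-random decreasing kernel. Theorem 1 shows that the best that such a kernel can do is imitate a ridge-regularized inverse covariance, and it gives the exponential cost of each ridge penalty. It needs no assumption on $d$ or on the spectrum. When the condition number is bounded, removing any fixed fraction of the variance of $R$ takes exponentially many simulations in $d$.

The second is an information bound for any use of the distances, with any adaptive design and any post-processing. Under Conditions 1–3 below, Theorem 2 shows that the attainable efficiency is a step function of $\log N/\log d$. Each further factor of $d$ in the budget buys one conjugate gradient step towards the optimal weights. For $N=o(d)$ only a bounded condition number is needed, and no method improves asymptotically on ordinary least squares. Theorem 3 gives the exact worst case at every step. So at polynomial budgets the distances can contain information that the posterior mean does not use, but no fixed power of $d$ guarantees full efficiency.

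The closest earlier results describe the ends of the bandwidth range, or a single kernel. Frazier et al. (2018, Theorem 4) show that the posterior mean becomes the least squares estimator when the scaled bandwidth diverges slowly enough. Fearnhead (2018) gives the posterior mean for a Gaussian kernel, which has the regularized weighting of Carrasco & Florens (2000). Blum (2010), Barber et al. (2015) and Biau et al. (2015) obtain rates in $N$ for particular samplers with $d$ fixed. We know of no earlier bound on this loss that holds over all kernels uniformly in $d$, or over all distance-based methods.

Several ideas come from other fields. The exponent in Theorem 1 is of the type found for random Gaussian codebooks (Dembo & Kontoyiannis, 2002). That the first unmatched moment determines a sample size is familiar from latent variable models (Bandeira et al., 2020). Krylov spaces also govern lower bounds for solving linear systems (Nemirovsky, 1992; Dereziński et al., 2026). There the matrix is unknown and the number of steps counts queries. Here the matrix may be known, and the number of steps is the exponent of the budget.

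## 2. Notation and Set-up

Let $D$ be a $d\times p$ matrix of rank $p<d$, and let $A$ be a positive definite $d\times d$ matrix. The observed summary is
$$y\sim N(D\theta,A).$$
A simulation at $t\in\mathbb R^p$ produces $s\sim N(Dt,A)$, with noise independent of $y$ and of earlier simulations. Write
$$x=s-y,\qquad Q=\|x\|^2/2 .$$
Linear changes of the summary and the parameter reduce any quadratic distance to the Euclidean one and give $D^TD=I_p$. We assume both throughout. The distance is matched when $A$ is a multiple of $I_d$.

This is the limit experiment of Li & Fearnhead (2018a). In their notation, $\theta$ and $t$ are local parameters on the scale $a_n^{-1}$, $y$ is the limit of $a_n\{s_{\rm obs}-s(\theta_0)\}$, $D=Ds(\theta_0)$ and $A=A(\theta_0)$. The experiment is exact at every sample size for means of Gaussian vectors whose expectation is linear in the parameter and whose covariance is constant.

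The efficient estimator is $\hat\theta_*=V_*D^TA^{-1}y$, with variance $V_*=(D^TA^{-1}D)^{-1}$. The least squares estimator is $D^Ty$, with variance $V_1=D^TAD$.

Let the columns $F_1,\ldots,F_{d-p}$ of $F$ be an orthonormal basis of the orthogonal complement of the range of $D$, chosen so that $F^TAF=\Gamma={\rm diag}(\sigma_1,\ldots,\sigma_{d-p})$ with $\sigma_j$ non-increasing. Put
$$w=F^Ty,\qquad z_j=\sigma_j^{-1/2}w_j,\qquad \beta_j=\sigma_j^{-1/2}D^TAF_j .$$
The $z_j$ are independent standard normal variables, independent of $\hat\theta_*$. Multiplying on the right by $D$ and by $AF$ verifies that
$$V_*D^TA^{-1}=D^T-D^TAF\Gamma^{-1}F^T. \tag{1}$$
Hence $D^Ty=\hat\theta_*+\sum_j\beta_jz_j$ and $V_1=V_*+\sum_j\beta_j\beta_j^T$.

Denote the eigenvalues of $A$ by $\lambda_1\ge\cdots\ge\lambda_d$ and the $N(0,A)$ density by $\phi(\cdot\,;A)$. Matrix inequalities refer to the positive semi-definite order, and $a\ll b$ means $a/b\to0$. For an integer $k\ge1$ let
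$$B_k=(D,AD,\ldots,A^{k-1}D).$$
The following conditions involve constants $\kappa>1$ and $\gamma>0$, and apply only where stated.

**Condition 1.** The eigenvalues of $A$ lie in $[1,\kappa]$.

**Condition 2.** For all $c\in\mathbb R^k$, $\ d^{-1}{\rm tr}\{(\sum_{j=0}^{k-1}c_jA^j)^2\}\ge\gamma\|c\|^2$.

**Condition 3.** $B_k^TB_k\ge\gamma I_{kp}$.

Up to a change of scale, Condition 1 bounds the condition number. Given Condition 1, Condition 2 holds for some $\gamma$ and all large $d$ if the empirical distribution of the eigenvalues converges to a law with at least $k$ support points. Condition 3 is used only for an upper bound. For $k=1$, Conditions 2 and 3 always hold with $\gamma=1$.

## 3. Posterior Mean Asymptotics

A kernel is a non-random function $K(x)=\bar K(Q)$, where $\bar K$ is non-increasing with values in $[0,1]$ and $0<\int(1+\|x\|^2)K(x)\,dx<\infty$. The bandwidth is absorbed into $K$. The prior is flat in the limit, so the joint posterior $\Pi$ of $(t,x)$ has density
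$$Z^{-1}K(x)\,\phi(x+y-Dt;A),$$
where $Z$ is the normalizing constant. Let $\theta_{\rm ABC}$ be the mean of $t$ under $\Pi$. Then $\theta_{\rm ABC}-\hat\theta_*$ is the term $R$ of Li & Fearnhead (2018a, Theorem 1) when their scaled bandwidth has a finite positive limit.

**Proposition 1.** *For every kernel, $\theta_{\rm ABC}=\hat\theta_*+\sum_j\beta_jz_jr_j$, where each $r_j\in[0,1]$ is a function of $(|z_1|,\ldots,|z_{d-p}|)$. Consequently $\theta_{\rm ABC}$ is unbiased and*
$${\rm var}(\theta_{\rm ABC})=V_*+\sum_j\beta_j\beta_j^TE(z_j^2r_j^2)\le V_1. \tag{2}$$
*For the Gaussian kernel $e^{-\tau Q}$, $r_j=(1+\tau\sigma_j)^{-1}$.*

The Gaussian kernel gives weighted least squares with weight $(A+\tau^{-1}I_d)^{-1}$. Its excess variance is
$$\Delta(\tau)=\sum_j\frac{\beta_j\beta_j^T}{(1+\tau\sigma_j)^2}.$$
This tends to zero as $\tau\to\infty$, so a lower bound must take account of computation.

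An importance sampler with proposal density $q$ and weights $K(x)/q(t)$ has asymptotic Monte Carlo variance $\Sigma/N$, where
$$\Sigma=Z^{-2}\iint(t-\theta_{\rm ABC})(t-\theta_{\rm ABC})^T\,\frac{K(x)^2}{q(t)}\,\phi(x+y-Dt;A)\,dx\,dt .$$
The accept-reject version replaces $K^2$ by $K$, which can only increase $\Sigma$.

For the rest of this section consider a sequence of experiments and kernels with $p$ fixed and $N\to\infty$. The quantities $d$, $D$ and $A$ may vary arbitrarily along the sequence.

**Definition 1.** The kernels are *affordable* if at least one of the following holds.

(a) For some proposal densities, which may depend on $y$, and some unit vectors $b$, we have $b^T\Sigma b/N=O_p(b^TV_*b)$.

(b) Some algorithm makes $N$ simulations at adaptively chosen parameter values and returns one of the simulated pairs $(t,x)$, whose law given $y$ is at total variation distance $o_p(1)$ from $\Pi$. The algorithm may know $y$, $D$ and $A$.

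Part (a) asks only that, in one direction, the Monte Carlo variance be of no larger order than the efficient variance. Part (b) covers Markov chain and sequential samplers.

Define
$$\psi(u)=\frac12\Big\{\log(1+u)-\frac{u}{(1+u)^2}\Big\},\qquad\Psi(\tau)=\sum_{i=1}^d\psi(\tau\lambda_i).$$
Both functions increase strictly from zero to infinity. Let $\tau_-$ and $\tau_+$ solve
$$\Psi(\tau_\pm)=\log N\pm(\log N)^{2/3}.$$

**Theorem 1.**

(i) *For any affordable kernels,*
$${\rm var}(\theta_{\rm ABC})\ge V_*+\{1-o(1)\}\Delta(\tau_+).$$

(ii) *The kernels $e^{-\tau_-Q}$ are affordable and have ${\rm var}(\theta_{\rm ABC})=V_*+\Delta(\tau_-)$. Let $W$ be the variance of $t$ under the corresponding $\Pi$. Let $\hat\theta$ be the self-normalized importance sampling estimator with weights $K(x)/q(t)$ and proposal $N(\mu,2W)$, where $\mu=\mu(y)$ satisfies $W^{-1/2}(\mu-\theta_{\rm ABC})=O_p(1)$. Then, for some $c>0$,*
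$$W^{-1/2}(\hat\theta-\theta_{\rm ABC})=O_p[\exp\{-c(\log N)^{1/3}\}].$$

Thus no choice of kernel, bandwidth or sampler gains more, to first order, than the Gaussian kernel gains when its budget is multiplied by $N^{o(1)}$. The Monte Carlo error in (ii) is below every power of $1/\log N$, in units of the posterior standard deviation. We do not claim that it is always below $\Delta^{1/2}$. For fixed $d$ the two must be balanced, as in Barber et al. (2015).

**Corollary 1.** *Under Condition 1, affordable kernels satisfy*
$${\rm var}(\theta_{\rm ABC})-V_*\ge\frac{1-o(1)}{\{1+\kappa\,\psi^{-1}(2d^{-1}\log N)\}^2}\,(V_1-V_*).$$
*In particular, if $\log N=o(d)$ then ${\rm var}(\theta_{\rm ABC})=V_1+o(1)$.*

*Proof.* We have $d\psi(\tau_+)\le\Psi(\tau_+)\le2\log N$ and $\sigma_j\le\kappa$. Apply Theorem 1(i) and (2). ∎

## 4. Asymptotic Properties of Distance-Based Algorithms

### 4.1 Minimax variance

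Theorem 1 leaves open whether the loss is caused by kernel weighting or by the reduction of each simulation to a distance. We now drop all restrictions on how the distances are used.

**Definition 2.** A *distance-based estimator* with budget $N$ chooses each $t_i$ as a measurable function of $Q_1,\ldots,Q_{i-1}$ and of auxiliary randomness. It simulates at $t_i$ and observes only $Q_i$. Its output $\hat\theta$ is a measurable function of $Q_1,\ldots,Q_N$ and the auxiliary randomness. All these functions may depend on $D$ and $A$.

With a fixed distance, this class contains:

- the iterative importance sampler of Li & Fearnhead (2018a), and Markov chain and sequential samplers;
- nearest-neighbour rules, data-dependent bandwidths and signed kernels;
- surrogate models for the distance (Gutmann & Corander, 2016).

For a unit vector $b$ and a radius $m$, define
$$M_N(b)=\inf_{\hat\theta}\sup_{\|\theta\|\le m}E_\theta\{b^T(\hat\theta-\theta)\}^2,$$
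where the infimum is over this class. This is an actual mean square error at finite $N$, and includes Monte Carlo error.

Let $\mathcal S_k$ be the column space of $B_k$, and let the columns of $U$ be an orthonormal basis for it. Put
$$X_k=U(U^TAU)^{-1}U^TD,\qquad V_k=(D^TX_k)^{-1}=(X_k^TAX_k)^{-1}.$$
The matrix $X_k$ is the $k$th block conjugate gradient iterate for $AX=D$, started at zero (O'Leary, 1980). The best linear unbiased estimator based on $B_k^Ty$ is $V_kX_k^Ty$, with variance $V_k$. This agrees with our earlier definition of $V_1$, and $V_1\ge V_2\ge\cdots\ge V_*$.

**Theorem 2.** *There are constants $C$ and $d_0$, depending only on $(p,k,\kappa,\gamma)$, such that the following hold for $d\ge d_0$, $1\le m\le d^{1/2}$ and all unit vectors $b$.*

(i) *Under Conditions 1 and 2, for every $N$,*
$$M_N(b)\ge b^T\Big\{V_k^{-1}+C\Big(\frac1{m^2}+\frac1{d^{1/2}}+\frac N{d^k}\Big)I_p\Big\}^{-1}b .$$
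*This remains true if the estimator is given $D^Ty$ before it starts simulating.*

(ii) *Under Conditions 1 and 3, for $N\ge2pk$,*
$$M_N(b)\le b^TV_kb+Cd^{k-1}/N .$$

*Hence, under all three conditions, if $m\to\infty$ and $d^{k-1}\ll N\ll d^k$, then $M_N(b)=b^TV_kb+o(1)$.*

The steps arise from the cumulants of the distance. Given $y$, the cumulant of order $j+1$ of $Q$ at $t$ is
$$\frac{j!}2\,{\rm tr}(A^{j+1})+\frac{(j+1)!}2\,(Dt-y)^TA^j(Dt-y). \tag{3}$$
Its odd part in $t$ reveals $D^TA^jy$. Simulating at $\|t\|=d^{1/2}$ estimates this vector with variance of order $d^j/N$, which gives (ii). Part (i) says that no design reaches the next cumulant sooner. It also says that the quadratic forms $y^TA^jy$, which appear in (3) as well, do not help to estimate $\theta$.

### 4.2 Guaranteed efficiency

The next result identifies the worst case for a given condition number. It needs neither Condition 2 nor Condition 3.

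**Theorem 3.** *Fix $p$, $k$ and $\kappa>1$. Let $d\to\infty$, with $d^{k-1}\ll N\ll d^k$, $m\to\infty$ and $m\le d^{1/2}$. Then*
$$\inf_{D,A,b}\frac{b^TV_*b}{M_N(b)}\ \longrightarrow\ e_k(\kappa)=\tanh^2\Big(k\log\frac{\kappa^{1/2}+1}{\kappa^{1/2}-1}\Big),$$
*where the infimum is over all experiments satisfying Condition 1 and all unit vectors $b$.*

The first value, $e_1(\kappa)=4\kappa/(1+\kappa)^2$, is the Kantorovich bound for least squares. For large $\kappa$, guaranteeing a fixed efficiency requires an exponent $k$ of order $\kappa^{1/2}$.

For example, let the standard deviations of the summaries differ by a factor of up to ten between directions, so that $\kappa=100$. The guaranteed efficiency is then about $0.04$ for $1\ll N\ll d$, and still only about $0.44$ for $d^3\ll N\ll d^4$.

## 5. Examples

### 5.1 A chain of correlated summaries

Let $p=1$ and $D=(1,0,\ldots,0)^T$. Let $A$ be tridiagonal, with diagonal entries $1+\varrho^2$ and off-diagonal entries $\varrho\in(0,1)$. Only the first summary has a mean that depends on $\theta$, and the others serve to predict its noise.

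After rescaling, Conditions 1–3 hold for each fixed $k$ and large $d$. Indeed, the eigenvalues have an arcsine limit on $[(1-\varrho)^2,(1+\varrho)^2]$, and the non-zero rows of $B_k$ form a fixed non-singular triangular matrix.

The space $\mathcal S_k$ is spanned by the first $k$ coordinate vectors. The leading minor of $A$ of order $k$ is $1+\varrho^2+\cdots+\varrho^{2k}$, so
$$V_k=\frac{1-\varrho^{2k+2}}{1-\varrho^{2k}},\qquad V_*\to1\quad(d\to\infty).$$
With $d^{k-1}\ll N\ll d^k$, the distances are therefore worth exactly the first $k$ summaries. For $\varrho$ near one, the successive efficiencies are close to $1/2,\ 2/3,\ 3/4,\ldots$, and an efficiency of $0.9$ is impossible with $o(d^8)$ simulations. By Corollary 1, the posterior mean of any affordable kernel stays on the first step whenever $\log N=o(d)$.

### 5.2 A decaying spectrum

Let $p=1$, and suppose that $\lambda_j\asymp j^{-a}$ and $\beta_j^2\asymp j^{-1-s}$ uniformly in $d$, where $a>1/2$, $s>0$ and $s\ne2a$. Equally spaced sample quantiles of a uniform distribution have $a=2$ after rescaling.

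Let $d/\log N\to\infty$. Splitting the sums at $j=\tau^{1/a}$ gives $\Psi(\tau)\asymp\tau^{1/a}$ in the relevant range, and then
$$\Delta(\tau_\pm)\asymp(\log N)^{-\min(s,2a)} .$$
Here $W\le V_1+\tau_-^{-1}$ is bounded, so the Monte Carlo error in Theorem 1(ii) is negligible. The best excess variance over affordable kernels is thus of this logarithmic order.

## 6. Discussion

Our results show that matching the kernel to the covariance, as recommended by Li & Fearnhead (2018a), cannot be replaced cheaply by a better sampler.

Using the simulated vectors themselves is far less costly. Given $D$, weighted least squares with the sample covariance of $N>d+2$ simulations has variance $\{1+(d-p)/(N-d+p-2)\}V_*$ (Rao, 1967). So $N\gg d$ gives full efficiency for every $A$. This supports spending simulations on regression adjustment (Li & Fearnhead, 2018b) or on learning the distance (Prangle, 2017; Wang & Nott, 2026). Those methods lie outside Definition 2, as do methods that reuse simulation noise.

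The theorems concern the limit experiment, so for a general model the sample size tends to infinity before $d$ does. In a nonlinear model, distances at parameter values far from the truth might carry further information, and Theorem 2 does not address this. The estimators in our upper bounds use knowledge of the model, and their purpose is to show that the lower bounds are sharp. We have not determined the risk at the transitions $N\asymp d^k$, or its value in individual models for which Condition 2 or 3 fails.

## Supplementary Material

## A. Proof of Results from Section 3

### A.1 Overview and notation

We show that a kernel can shrink the terms of $R$ more than $e^{-\tau Q}$ does only by putting posterior mass below a certain distance. We then show that a simulation falls below that distance with probability at most about $e^{-\Psi(\tau)}$.

Write $x_1=D^Tx$ and $x_2=F^Tx$. If $\xi\sim N(0,A)$, then $V_*D^TA^{-1}\xi$ and $F^T\xi$ are independent. Applying this factorization to $\phi(x+y-Dt;A)$ and using (1) shows that, under $\Pi$,
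$$t\mid x\sim N(\hat\theta_*+x_1-D^TAF\Gamma^{-1}x_2,\ V_*),\qquad \Pi(dx)\propto K(x)\,\nu(dx). \tag{4}$$
Here $\nu$ is the product of Lebesgue measure for $x_1$ and $N(-w,\Gamma)$ for $x_2$.

Let $H(u)=\nu(Q\le u)$, which is zero for $u\le0$. For $\tau>0$ let $u_\tau$ be the smallest maximizer of $H(u)e^{-\tau u}$. It exists because $H$ is continuous and grows polynomially. With ${\rm pr}_t$ and $E_t$ referring to one simulation at $t$, given $y$, put
$$\alpha=\sup_t{\rm pr}_t(Q\le u_\tau),\qquad L=\sup_tE_t(e^{-\tau Q}),\qquad J=-\tau Q-\log L .$$
Let $\Pi_\tau$ denote $\Pi$ for the kernel $e^{-\tau Q}$. Moments of $J$ refer to drawing $y$ from the model and then $(t,x)$ from $\Pi_\tau$. Finally, $\mathcal E$ denotes an independent standard exponential variable.

### A.2 Proof of Theorem 1

The following lemmas are proved in Section A.3.

**Lemma 1.** *For every kernel and every $\tau>0$, $\ r_j\ge\Pi(Q>u_\tau)/(1+\tau\sigma_j)$.*

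**Lemma 2.** *We have $|E(J)-\Psi(\tau)|\le p$. There are absolute constants $c,C>0$ such that ${\rm var}(J)\le C\{p+\Psi(\tau)\}$ and*
$$\log E\exp[a\{J-E(J)\}]\le Ca^2\{p+\Psi(\tau)\}\qquad(|a|\le c).$$

**Lemma 3.** $\ \log\alpha\le-E(J\mid y)+1+[3\{1+{\rm var}(J\mid y)\}]^{1/2}$.

*Proof of Theorem 1.* Write $\ell=(\log N)^{2/3}$.

For (i), take $\tau=\tau_+$. By Lemma 2,
$$E(J\mid y)=\log N+\ell+O_p\{(\log N)^{1/2}\},\qquad{\rm var}(J\mid y)=O_p(\log N).$$
Lemma 3 then gives $N\alpha=o_p(1)$.

Let $\epsilon=\Pi(Q\le u_\tau)$. We claim that $\epsilon=o_p(1)$.

In case (a) of Definition 1, (4) shows that the conditional mean of $|b^T(t-\theta_{\rm ABC})|$ given $x$ is at least $(2b^TV_*b/\pi)^{1/2}$. By the Cauchy–Schwarz inequality,
$$\frac2\pi\,b^TV_*b\ \epsilon^2\le\Big\{\int_{Q\le u_\tau}|b^T(t-\theta_{\rm ABC})|\,d\Pi\Big\}^2\le b^T\Sigma b\int q(t)\,{\rm pr}_t(Q\le u_\tau)\,dt\le\alpha\,b^T\Sigma b .$$
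So $\epsilon^2=O_p(N\alpha)$.

In case (b), the conditional probability that any of the $N$ simulations has $Q\le u_\tau$ is at most $N\alpha$. So $\epsilon\le N\alpha+o_p(1)$. This proves the claim.

As $\epsilon\le1$, we have $E(\epsilon^2)\to0$. Uniformly in $j$,
$$E\{z_j^2(1-\epsilon)^2\}\ge1-2\{3E(\epsilon^2)\}^{1/2}\to1 .$$
Lemma 1 and (2) now give (i).

For (ii), take $\tau=\tau_-$. The variance is given by Proposition 1. A Gaussian integral gives
$$E_t(e^{-\tau Q})=|I_d+\tau A|^{-1/2}\exp\{-(Dt-y)^T(A+\tau^{-1}I_d)^{-1}(Dt-y)/2\}. \tag{5}$$
Thus $t\sim N(\theta_{\rm ABC},W)$ under $\Pi_\tau$, with $W^{-1}=D^T(A+\tau^{-1}I_d)^{-1}D$, and $Z=L\,|2\pi W|^{1/2}$.

The density of $\Pi_\tau$ relative to the law of a proposed pair is $\omega=e^{-\tau Q}/\{Zq(t)\}$, so
$$\log\omega=J+(p/2)\log2+\|W^{-1/2}(t-\mu)\|^2/4 .$$
The last term is at most half a $\chi^2_p$ variable plus an $O_p(1)$ function of $y$.

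Let $\log T=\log N-\ell/2=\Psi(\tau)+\ell/2$. Chernoff's bound and Lemma 2, with $a$ a small multiple of $\ell/\log N$, give
$${\rm pr}\{J>\Psi(\tau)+\ell/4\}\le\exp\{-c_1(\log N)^{1/3}\}$$
for some $c_1>0$ and all large $N$. By Markov's inequality over $y$ and the $\chi_p^2$ tail,
$$\epsilon'=\Pi_\tau(\omega>T)=O_p[\exp\{-c_1(\log N)^{1/3}\}].$$

Accept each proposed pair with probability $\min(1,\omega/T)$. Return the first pair accepted, or the last pair if none is accepted. The output is within total variation distance $\epsilon'+\exp\{-N(1-\epsilon')/T\}$ of $\Pi_\tau$. Since $\mu=\theta_{\rm ABC}$ is a permitted choice, the kernels are affordable.

For the estimator we use the truncation argument of Chatterjee & Diaconis (2018). If $\int f^2d\Pi_\tau\le1$, then splitting according to whether $\omega\le T$ gives
$$E\Big(\Big|N^{-1}\sum_{i=1}^N\omega_if(t_i)-\int f\,d\Pi_\tau\Big|\ \Big|\ y\Big)\le(T/N)^{1/2}+2\epsilon'^{\,1/2}.$$
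Apply this to $f=1$ and to the coordinates of $W^{-1/2}(t-\theta_{\rm ABC})$, and take the ratio. ∎

### A.3 Proof of Proposition 1 and the lemmas

Put $h_j=\tau\sigma_j/(1+\tau\sigma_j)$. By (4), under $\Pi_\tau$ the coordinates of $(x_1,x_2)$ are independent, with
$$x_1\sim N(0,\tau^{-1}I_p),\qquad x_{2j}\sim N\{-(1-h_j)w_j,\ (1-h_j)\sigma_j\}. \tag{6}$$

*Proof of Proposition 1.* Since $1-h_j=E(e^{-\tau\sigma_j\mathcal E})$, (6) gives
$$\int x_{2j}e^{-\tau Q}d\nu=-w_jE(e^{-\tau\sigma_j\mathcal E})\int e^{-\tau Q}d\nu\qquad(\tau>0).$$
By uniqueness of Laplace transforms,
$$\int_{Q\le u}x_{2j}\,d\nu=-w_jE\{H(u-\sigma_j\mathcal E)\},$$
where the expectation is over $\mathcal E$ only. This is a form of a classical identity for noncentral chi-squared variables (Judge & Bock, 1978).

As $\bar K$ decreases to zero, $K(x)=\int1(Q\le u)\,P_K(du)$ for almost every $x$, for some finite measure $P_K$. The mean of $x_{2j}$ under $\Pi$ is therefore $-w_jr_j$, where
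$$r_j=\frac{\int E\{H(u-\sigma_j\mathcal E)\}\,P_K(du)}{\int H(u)\,P_K(du)}. \tag{7}$$
This lies in $[0,1]$ because $H$ is increasing. It depends on $z$ only through the $|z_i|$, because $H$ does.

The mean of $x_1$ is zero by symmetry, so (4) gives the stated expression for $\theta_{\rm ABC}$. Changing the sign of $z_j$ shows that the variables $z_jr_j$ have mean zero and are uncorrelated. They are independent of $\hat\theta_*$, which gives (2). The Gaussian case follows from (6). ∎

*Proof of Lemma 1.* The measure $\nu$ has a log-concave density, so the $\nu$-measure of a centred ball is a log-concave function of its radius (Prékopa, 1973). This function is increasing and $(2u)^{1/2}$ is concave, so $H$ is log-concave. Hence $H(u)e^{-\tau u}$ is non-increasing for $u\ge u_\tau$.

For $u>u_\tau$ it follows that
$$E\{H(u-\sigma_j\mathcal E)\}\ge H(u)\int_0^{(u-u_\tau)/\sigma_j}e^{-(1+\tau\sigma_j)a}\,da\ge\frac{H(u)\{1-e^{-\tau(u-u_\tau)}\}}{1+\tau\sigma_j}\ge\frac{H(u)-H(u_\tau)}{1+\tau\sigma_j}.$$
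Insert this in (7), and note that $\int\{H(u)-H(u_\tau)\}_+P_K(du)=\int_{Q>u_\tau}K\,d\nu$. ∎

*Proof of Lemma 2.* The minimum over $t$ of the quadratic form in (5) is
$$w^T(\Gamma+\tau^{-1}I)^{-1}w=\sum_jh_jz_j^2 .$$
Together with (6), this gives
$$J=\tfrac12\log|I_d+\tau A|-\tfrac12\chi^2_p+\tfrac12\sum_jh_j\big[z_j^2-\{(1-h_j)^{1/2}z_j+\zeta_j\}^2\big],$$
where the $\zeta_j$ are standard normal and all the variables on the right are independent. Thus
$$2E(J)=\log|I_d+\tau A|-p-\sum_jh_j(1-h_j).$$
Each square bracket is a quadratic form with bounded coefficients in two standard normal variables, and $0\le h_j\le1$. So the variance and exponential moment bounds hold with $\sum_jh_j^2$ in place of $\Psi(\tau)$.

It remains to pass from the $\sigma_j$ to the $\lambda_i$. By Cauchy interlacing, $n(u)=\#\{i:\lambda_i>u\}-\#\{j:\sigma_j>u\}$ lies in $[0,p]$. For smooth $g$ with $g(0)=0$,
$$\sum_ig(\lambda_i)-\sum_jg(\sigma_j)=\int_0^\infty g'(u)\,n(u)\,du .$$
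Write $h(u)=\tau u/(1+\tau u)$. For $g=h(1-h)$ the right side is at most $p/4$ in absolute value, which gives $|E(J)-\Psi(\tau)|\le p$. For $g=h^2$ it is non-negative. Moreover,
$$2\psi(\tau u)=-\log(1-h)-h+h^2\ge3h^2/2 .$$
Hence $\sum_jh_j^2\le4\Psi(\tau)/3$. ∎

*Proof of Lemma 3.* Markov's inequality gives $\alpha\le Le^{\tau u_\tau}$.

Under $\Pi_\tau$, the variable $\tau Q+\mathcal E$ has density at $a$ proportional to $e^{-a}H(a/\tau)$. This density is log-concave, and $\tau u_\tau$ is a mode. Any mode of a unimodal distribution lies within $3^{1/2}$ standard deviations of its mean (Johnson & Rogers, 1951). Therefore
$$\tau u_\tau\le E(\tau Q\mid y)+1+[3\{1+{\rm var}(\tau Q\mid y)\}]^{1/2}.$$
Adding $\log L$ to both sides completes the proof. ∎

## B. Proof of Results from Section 4

Constants in this section depend only on $(p,k,\kappa,\gamma)$, and on $\gamma$ only when Condition 2 or 3 is used. For a random scalar, vector or matrix, $X=O_L(a)$ means that $(E\|X\|^r)^{1/r}\le C_ra$ for each fixed $r$ and all $d\ge d_r$. The norm is Euclidean or Frobenius. Such bounds multiply, by Hölder's inequality, and only finitely many values of $r$ are needed.

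Under Condition 1, a centred quadratic form in $\xi\sim N(0,A)$ is $O_L(d^{1/2})$ if its matrix has bounded operator norm.

### B.1 Proof of Theorem 2(i)

We first find directions in which the data can move with very little effect on the law of a distance. Let $f(u\mid\mu)$ be the density of $Q=\|x\|^2/2$ when $x=\mu+\xi$ and $\xi\sim N(0,A)$.

**Lemma 4.** *Assume Condition 1. If $\delta^TA^j\mu=0$ for $j=0,\ldots,k-1$, then for $d\ge d_0$,*
$$E\{\delta^T\nabla_\mu\log f(Q\mid\mu)\}^2\le C\|\delta\|^2d^{-k},$$
*where $C$ and $d_0$ do not depend on $\mu$ or $\delta$.*

*Proof.* Let $g$ be smooth with compact support in $(0,\infty)$. For $j<k$, the hypothesis and Gaussian integration by parts give
$$E\{g^{(j+1)}(Q)\,\delta^TA^jx\}=E\{g^{(j+1)}(Q)\,\delta^TA^j\xi\}=E\{g^{(j+2)}(Q)\,\delta^TA^{j+1}x\}.$$
Hence
$$\delta^T\nabla_\mu E\{g(Q)\}=E\{g'(Q)\,\delta^Tx\}=E\{g^{(k+1)}(Q)\,\delta^TA^kx\}. \tag{8}$$

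Write $x=(2u)^{1/2}e$ with $\|e\|=1$. For fixed $e$, the product of $\delta^TA^kx$ and the density of $(u,e)$ is a constant multiple of $\exp\Lambda(u)$, where
$$\Lambda(u)=\tfrac12(d-1)\log u-u\,e^TA^{-1}e+(2u)^{1/2}e^TA^{-1}\mu .$$
Integrate (8) by parts $k+1$ times in $u$. Since $g$ is arbitrary,
$$\delta^T\nabla_\mu\log f(Q\mid\mu)=(-1)^{k+1}E(\Xi\,\delta^TA^kx\mid Q),\qquad\Xi=\exp(-\Lambda)\,\partial_u^{k+1}\exp(\Lambda). \tag{9}$$
Here $\Xi$ is a fixed linear combination of products $\Lambda^{(j_1)}\cdots\Lambda^{(j_l)}$ with $j_1+\cdots+j_l=k+1$. The bounds below show that it is integrable.

Put $\rho^2=d+\|\mu\|^2$. By the inequality of Anderson (1955), and since $A\ge I_d$,
$${\rm pr}(\|x\|^2\le a)\le{\rm pr}(\|\xi\|^2\le a)\le{\rm pr}(\chi_d^2\le a).$$
So $\|x\|^{-2}=O_L(d^{-1})$. Also $\|\mu\|^2/\|x\|^2\le2+2\|\xi\|^2/\|x\|^2=O_L(1)$. Together these give $\|x\|^{-2}=O_L(\rho^{-2})$.

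Direct differentiation yields
$$\Lambda'=\frac{d-1-\xi^TA^{-1}\xi-\mu^TA^{-1}\xi}{\|x\|^2},\qquad|\Lambda^{(j)}|\le C\,\frac{d+\|x\|\,\|\mu\|}{\|x\|^{2j}}\quad(j\ge2).$$
The first expression is $O_L(\rho^{-1})$. The second is $O_L(\rho^{2-2j})$, and hence $O_L(\rho^{-j})$. Therefore $\Xi=O_L(\rho^{-k-1})$.

Finally $\delta^TA^kx=O_L(\|\delta\|\rho)$. By (9) and Jensen's inequality, the required second moment is at most $C\|\delta\|^2\rho^{-2k}\le C\|\delta\|^2d^{-k}$. ∎

We need a direction that satisfies the hypothesis of Lemma 4 for $\mu=Dt-y$ and all $t$ at once. For $v\in\mathbb R^p$, let
$$\delta_0=Dv-AX_kv$$
be the conjugate gradient residual. It is orthogonal to $\mathcal S_k$, and under Condition 1 we have $\|\delta_0\|\le(1+\kappa)\|v\|$. A small correction also makes it orthogonal to the vectors $A^jy$.

**Lemma 5.** *Assume Conditions 1 and 2. For $d\ge d_0$ there is a polynomial map $\delta:\mathbb R^d\to\mathcal S_k^\perp$ such that:*

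(a) *$\delta(y+D\theta)=\delta(y)$ for all $y$ and $\theta$;*

(b) *$\delta(y)^TA^j(Dt-y)=0$ for all $y$, all $t$ and $0\le j<k$;*

(c) *for $\xi\sim N(0,A)$, both $\delta(\xi)-\delta_0$ and the Jacobian $\nabla\delta(\xi)$ are $O_L(\|v\|d^{-1/2})$.*

*Proof.* Let $P$ be the orthogonal projection on $\mathcal S_k^\perp$, and put
$$Y=P(y,Ay,\ldots,A^{k-1}y),\qquad G=Y^TY/d .$$
Since $PA^jD=0$ for $j<k$, these matrices do not change when $D\theta$ is added to $y$.

Let $\bar G$ be the mean of $G$ at $y=\xi$, and write $c(A)=\sum_jc_jA^j$. As $I_d-P$ has rank at most $kp$, Conditions 1 and 2 give
$$c^T\bar Gc=d^{-1}{\rm tr}\{P\,c(A)^2A\}\ge(\gamma-C/d)\|c\|^2 .$$
So $\det\bar G$ is bounded away from zero for large $d$. With adj denoting the adjugate, define
$$\delta(y)=\frac{\det(G)\,\delta_0-d^{-1}Y\,{\rm adj}(G)\,Y^T\delta_0}{\det\bar G}.$$
This is a polynomial with values in $\mathcal S_k^\perp$, and it satisfies (a). Since $G\,{\rm adj}(G)=\det(G)I_k$, we have $Y^T\delta=0$. Together with $P\delta=\delta$, this gives (b).

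For (c), write
$$\delta(\xi)-\delta_0=g\,\delta_0-\sum_jc_jPA^j\xi,\qquad g=\frac{\det G}{\det\bar G}-1,\qquad c=\frac{{\rm adj}(G)\,Y^T\delta_0}{d\,\det\bar G}.$$
The matrix $\bar G$ is bounded. The entries of $G-\bar G$ and their gradients are $O_L(d^{-1/2})$, so the same holds for $g$ and $\nabla g$.

The entries $\delta_0^TA^j\xi$ of $Y^T\delta_0$ and their gradients are $O_L(\|v\|)$. Hence $c_j$ and $\nabla c_j$ are $O_L(\|v\|/d)$. Both $PA^j\xi$ and its Jacobian $PA^j$ are $O_L(d^{1/2})$. The product rule now gives (c). ∎

*Proof of Theorem 2(i).* We follow the proof of the van Trees inequality (Gill & Levit, 1995), but move the unobserved data along $\delta$ while the parameter moves along $v$.

Give $\theta$ the continuously differentiable density $\pi(\theta)\propto(1-\|\theta\|^2/m^2)_+^2$. Its Fisher information is at most $Cm^{-2}I_p$. It suffices to bound the Bayes risk, which we may assume is finite. By conditioning on the auxiliary randomness, we may take the estimator to be deterministic. We allow $t_i$ and $\hat\theta$ to depend on $D^Ty$.

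The joint density of $(\theta,y,Q_1,\ldots,Q_N)$ is
$$\mathsf p=\pi(\theta)\,\phi(y-D\theta;A)\prod_{i=1}^Nf(Q_i\mid Dt_i-y).$$
Fix $D^Ty$ and $Q_1,\ldots,Q_N$. This fixes $\hat\theta$ and all the $t_i$. Since $D^T\delta=0$, the field $\{v,\delta(y)\}$ acts only on the remaining variables $(\theta,F^Ty)$. Define
$$S={\rm div}[\{v,\delta(y)\}\mathsf p]/\mathsf p,$$
with the divergence taken in those variables.

For each $u>0$, the function $f(u\mid\cdot)$ and its gradient are bounded. Also $\delta$ is a polynomial, $\phi$ is Gaussian and $\pi$ has compact support. We may therefore integrate by parts in $(\theta,F^Ty)$ without boundary terms. We show below that $E(S^2)<\infty$, so integrating over the fixed variables gives
$$E\{b^T(\hat\theta-\theta)\,S\}=b^Tv. \tag{10}$$

Put $\xi=y-D\theta$. By Lemma 5(a), $S=S_1+S_2+S_3$, where
$$S_1=v^T\nabla\log\pi(\theta),\qquad S_2=\{Dv-\delta(\xi)\}^TA^{-1}\xi+{\rm div}\,\delta(\xi),$$
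$$S_3=-\sum_{i=1}^N\delta(y)^T\nabla_\mu\log f(Q_i\mid Dt_i-y).$$
The term $S_1$ has mean zero and is independent of $S_2$. Given $(\theta,y)$, the terms of $S_3$ are martingale differences. Hence $E(S^2)=E(S_1^2)+E(S_2^2)+E(S_3^2)$.

We have $E(S_1^2)\le C\|v\|^2m^{-2}$. By Lemma 5(b), Lemma 4 applies to every simulation, however $t_i$ was chosen. With Lemma 5(c) this gives
$$E(S_3^2)\le CNd^{-k}E\|\delta\|^2\le CNd^{-k}\|v\|^2 .$$

For $S_2$, put $\delta_1=\delta-\delta_0$. Then
$$S_2=v^TX_k^T\xi+({\rm div}\,\delta_1-\delta_1^TA^{-1}\xi).$$
The first term has variance $v^TV_k^{-1}v\le\|v\|^2$. Two Gaussian integrations by parts give
$$E({\rm div}\,\delta_1-\delta_1^TA^{-1}\xi)^2=E(\delta_1^TA^{-1}\delta_1)+E\,{\rm tr}\{(\nabla\delta_1)^2\}\le C\|v\|^2/d,$$
where the inequality follows from Lemma 5(c). So $E(S_2^2)\le v^TV_k^{-1}v+C\|v\|^2d^{-1/2}$.

Altogether $E(S^2)\le v^T\mathcal Iv$, where
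$$\mathcal I=V_k^{-1}+C(m^{-2}+d^{-1/2}+Nd^{-k})I_p .$$
Take $v=\mathcal I^{-1}b$ and apply the Cauchy–Schwarz inequality to (10). The Bayes risk is then at least $b^T\mathcal I^{-1}b$. ∎

### B.2 Proof of Theorem 2(ii)

**Lemma 6.** *Assume Condition 1 and $N\ge2pk$. There is a statistic $\hat B$, computed from at most $N$ distances, such that $E(\hat B\mid y)=B_k^Ty$ and*
$$E_\theta\|\hat B-B_k^Ty\|^2\le Cd^{k-1}/N\qquad(\|\theta\|\le d^{1/2}).$$

*Proof.* Formula (3) follows by expanding the logarithm of (5) in powers of $\tau$.

Let $e_1,\ldots,e_p$ be the coordinate vectors of $\mathbb R^p$. Make $N'=\lfloor N/(2p)\rfloor\ge k$ simulations at each of the points $\pm d^{1/2}e_l$. By (3), the cumulant of order $j+1$ at $-d^{1/2}e_l$ exceeds that at $d^{1/2}e_l$ by
$$2\,(j+1)!\,d^{1/2}\,e_l^TD^TA^jy .$$

For $j<k$, estimate each cumulant by its unbiased symmetric estimator, Fisher's $k$-statistic. This is a U-statistic whose kernel is a homogeneous polynomial of degree $j+1$. Its variance is unchanged when a constant is subtracted from the observations.

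A U-statistic of order $j+1$ has variance at most $(j+1)/N'$ times that of its kernel. Given $y$, the variance is therefore at most
$$\frac C{N'}\,E_t|Q-E_t(Q)|^{2j+2}\le\frac CN\,(d+\|y\|^2)^{j+1}.$$
Divide the difference of the two estimates by $2(j+1)!\,d^{1/2}$. Since $E_\theta(d+\|y\|^2)^{j+1}\le Cd^{j+1}$, the result estimates $e_l^TD^TA^jy$ with mean square error at most $Cd^j/N$. These estimates form the entries of $\hat B$. ∎

*Proof of Theorem 2(ii).* Take
$$\hat\theta=V_kD^TB_k(B_k^TAB_k)^{-1}\hat B .$$
Its conditional mean given $y$ is $V_kX_k^Ty$, which is unbiased with variance $V_k$. The matrix multiplying $\hat B$ is bounded under Conditions 1 and 3, so Lemma 6 gives the result. ∎

### B.3 Proof of Theorem 3

Let $T_k$ be the Chebyshev polynomial of degree $k$. Put
$$\eta=1\Big/T_k\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad g_*(\lambda)=\eta\,T_k\Big(\frac{\kappa+1-2\lambda}{\kappa-1}\Big).$$
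The identity $T_k(\cosh a)=\cosh(ka)$ gives $1-\eta^2=e_k(\kappa)$. We have $g_*(0)=1$ and $|g_*|\le\eta$ on $[1,\kappa]$. There are points $1=a_0<\cdots<a_k=\kappa$ at which $g_*(a_i)=(-1)^i\eta$.

*Attainability.* Assume Condition 1, and let $\Omega=I_d-g_*(A)$ and $X=A^{-1}\Omega D$. Then $X$ is a linear combination of $D,AD,\ldots,A^{k-1}D$, with coefficients depending only on $k$ and $\kappa$. Also $X^TD\ge\kappa^{-1}(1-\eta)I_p$.

By Lemma 6, the unbiased estimator $(X^TD)^{-1}X^Ty$ can be reproduced from distances, with a conditionally centred error of mean square at most $Cd^{k-1}/N$.

We bound its variance by the matrix Kantorovich argument. The matrix $\tilde D=A^{-1/2}DV_*^{1/2}$ has orthonormal columns. Put $\tilde\Omega=\tilde D^T\Omega\tilde D$. Since $(\Omega-I_d)^2\le\eta^2I_d$,
$$\tilde D^T\Omega^2\tilde D\le2\tilde\Omega-(1-\eta^2)I_p\le\tilde\Omega^2/(1-\eta^2).$$
Hence
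$${\rm var}\{(X^TD)^{-1}X^Ty\}=V_*^{1/2}\tilde\Omega^{-1}(\tilde D^T\Omega^2\tilde D)\tilde\Omega^{-1}V_*^{1/2}\le V_*/(1-\eta^2).$$
So $M_N(b)\le b^TV_*b/e_k(\kappa)+Cd^{k-1}/N$, uniformly over the experiments. As $b^TV_*b\ge1$, the lower limit of the infimum is at least $e_k(\kappa)$.

*A worst case.* We use the classical extremal example for conjugate gradients (Greenbaum, 1979). Let $l_0,\ldots,l_k$ be the Lagrange polynomials for the nodes $a_i$, and put $\nu_i=\eta|l_i(0)|$. The sign of $l_i(0)$ is $(-1)^i$, so $\sum_i\nu_i=g_*(0)=1$.

Every polynomial $g$ of degree at most $k$ with $g(0)=1$ satisfies
$$\eta=\eta\sum_il_i(0)g(a_i)\le\Big\{\sum_i\nu_i\,g(a_i)^2\Big\}^{1/2}. \tag{11}$$

Let $A$ have eigenvalues $a_0,\ldots,a_k$, each with multiplicity at least $\lfloor d/(k+1)\rfloor$. Conditions 1 and 2 then hold for large $d$, with $\gamma$ depending only on $k$ and $\kappa$.

For $p=1$, let $D$ be a unit vector whose squared projections on the eigenspaces are proportional to $a_i\nu_i$. The vector $X_k$ is the projection of $A^{-1}D$ on $\mathcal S_k$ in the inner product defined by $A$. Hence, by (11),
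$$1-\frac{V_*}{V_k}=\min_{X\in\mathcal S_k}\frac{(A^{-1}D-X)^TA(A^{-1}D-X)}{D^TA^{-1}D}=\min_g\sum_i\nu_i\,g(a_i)^2\ge\eta^2 .$$

For $p>1$, use this vector as the first column of $D$. For the remaining columns take orthonormal eigenvectors of $A$ orthogonal to it, which exist for large $d$. Then $V_*$ and $V_k$ are diagonal, and the same inequality holds for their first entries.

In either case $b^TV_*b/b^TV_kb\le e_k(\kappa)$ for the first coordinate vector $b$. Theorem 2(i) gives $M_N(b)\ge b^TV_kb-o(1)$. So the upper limit of the infimum is at most $e_k(\kappa)$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

Bandeira, A. S., Niles-Weed, J. & Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Statist. Learn.* **2**, 25–75.

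Barber, S., Voss, J. & Webster, M. (2015). The rate of convergence for approximate Bayesian computation. *Electron. J. Statist.* **9**, 80–105.

Beaumont, M. A., Cornuet, J.-M., Marin, J.-M. & Robert, C. P. (2009). Adaptive approximate Bayesian computation. *Biometrika* **96**, 983–990.

Biau, G., Cérou, F. & Guyader, A. (2015). New insights into approximate Bayesian computation. *Ann. Inst. H. Poincaré Probab. Statist.* **51**, 376–403.

Blum, M. G. B. (2010). Approximate Bayesian computation: a nonparametric perspective. *J. Amer. Statist. Assoc.* **105**, 1178–1187.

Carrasco, M. & Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* **16**, 797–834.

Chatterjee, S. & Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099–1135.

Dembo, A. & Kontoyiannis, I. (2002). Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory* **48**, 1590–1615.

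Dereziński, M., Epperly, E. N. & Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Fearnhead, P. (2018). Asymptotics of ABC. In *Handbook of Approximate Bayesian Computation*. Chapman & Hall/CRC. arXiv:1706.07712.

Frazier, D. T., Martin, G. M., Robert, C. P. & Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* **105**, 593–607.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* **33**, 181–193.

Gutmann, M. U. & Corander, J. (2016). Bayesian optimization for likelihood-free inference of simulator-based statistical models. *J. Mach. Learn. Res.* **17**(125), 1–47.

Johnson, N. L. & Rogers, C. A. (1951). The moment problem for unimodal distributions. *Ann. Math. Statist.* **22**, 433–439.

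Judge, G. G. & Bock, M. E. (1978). *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics*. North-Holland.

Li, W. & Fearnhead, P. (2018a). On the asymptotic efficiency of approximate Bayesian computation estimators. *Biometrika* **105**, 285–299. arXiv:1506.03481.

Li, W. & Fearnhead, P. (2018b). Convergence of regression-adjusted approximate Bayesian computation. *Biometrika* **105**, 301–318.

Marjoram, P., Molitor, J., Plagnol, V. & Tavaré, S. (2003). Markov chain Monte Carlo without likelihoods. *Proc. Nat. Acad. Sci.* **100**, 15324–15328.

Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *J. Complexity* **8**, 153–175.

O'Leary, D. P. (1980). The block conjugate gradient algorithm and related methods. *Linear Algebra Appl.* **29**, 293–322.

Prangle, D. (2017). Adapting the ABC distance function. *Bayesian Anal.* **12**, 289–309.

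Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. In *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* **1**, 355–372.

Wang, Y. & Nott, D. J. (2026). Learning the distance for ABC and localized neural posterior estimation. arXiv:2606.22981.
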